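# A Short Proof of the Nonsmooth Approximate Maximum Principle

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short and complete proof of the approximate maximum principle of Mordukhovich and Shvartsman for Euler approximations of optimal control problems. The cost and the endpoint inequality constraints are convex, and the equality constraints are smooth and consistently relaxed. As in their theorem, the dynamics are smooth in the state in a tube around the optimal trajectories, the optimal endpoints converge, the control sets are compact and vary continuously, and the optimal controls are proper. Convexification and separation are replaced by one telescoping inequality, which selects needle variations one at a time. If properness is dropped, the same argument gives the ε-maximum condition at all but $O(\varepsilon^{-2})$ points of every sufficiently fine mesh.**

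Keywords. Optimal control, Euler approximation, approximate maximum principle, needle variations.

## I. Introduction

Let $T=[t_0,t_1]$. We start from the Mayer problem of minimizing $\varphi_0(x(t_1))$ along the trajectories of
$$\dot x=f(t,x,u),\qquad x(t_0)=x_0\in\mathbb R^n,\qquad u(t)\in U(t)\subset\mathbb R^m,$$
under $r_1$ endpoint inequalities and $r_2$ endpoint equalities given by functions $\varphi_i:\mathbb R^n\to\mathbb R$. Put
$$r=r_1+r_2,\qquad h_N=\frac{t_1-t_0}{N},\qquad T_N=\{t_0,t_0+h_N,\dots,t_1-h_N\}.$$
Euler's scheme, together with a relaxation of the constraints, produces the problems

$$(P_N)\quad\begin{cases}\text{minimize }\varphi_0(x_N(t_1))\ \text{ subject to}\\ x_N(t+h_N)=x_N(t)+h_Nf(t,x_N(t),u_N(t)),\quad x_N(t_0)=x_0,\\ u_N(t)\in U(t),\quad t\in T_N,\\ \varphi_i(x_N(t_1))\le\alpha_{iN},\quad i=1,\dots,r_1,\\ |\varphi_i(x_N(t_1))|\le\delta_{iN},\quad i=r_1+1,\dots,r,\end{cases}$$

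in which $\alpha_{iN}\to0$ and $\delta_{iN}\downarrow0$.

When the velocity sets are nonconvex, a solution of $(P_N)$ need not maximize the Hamilton–Pontryagin function
$$H(t,x,p,u)=\langle p,f(t,x,u)\rangle .$$
The *approximate maximum principle* (AMP) gives conditions under which it does so up to an error that vanishes with the step. This line of work goes back to Gabasov and Kirillova [1], and Mordukhovich [2] proved the AMP for smooth problems with endpoint constraints. Mordukhovich and Shvartsman [3] showed that it can fail for a convex nonsmooth cost if subgradients are taken at the discrete optimal endpoints. In [4] they found that it is restored by taking subgradients at the *limit* of these endpoints. They give an extended treatment of nonsmooth problems in [5]. Our purpose is to give an elementary proof of the main theorem of [4].

Let $(\bar x_N,\bar u_N)$ be optimal for $(P_N)$. The hypotheses are as follows.

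**(H1)** *The function $f$ is continuous, and continuously differentiable in $x$, in a tube around the optimal trajectories.* We understand a tube in the usual sense: there are $\rho>0$ and a compact set $Q\subset T\times\mathbb R^n$ that contains, for large $N$, all $(t,x)$ with $t\in T_N$ and $|x-\bar x_N(t)|\le\rho$, and $f$ and $f_x$ are continuous on
$$G=\{(t,x,u):(t,x)\in Q,\ u\in U(t)\}.$$

**(H2)** *The sets $U(t)$ are compact and depend continuously on $t$ in the Hausdorff metric.*

**(H3)** *The functions $\varphi_0,\dots,\varphi_{r_1}$ are convex, $\varphi_{r_1+1},\dots,\varphi_r$ are of class $C^1$, and $\bar x_N(t_1)\to\tilde x$.*

**(H4)** (Consistency) *$h_N/\delta_{iN}\to0$ for each $i>r_1$.*

**(H5)** (Properness) *If $\tau_N\in T_N$ converge along a subsequence and $q\in\mathbb N$, then for at least one choice of sign the mesh points $\tau_N\pm qh_N$ satisfy $|\bar u_N(\tau_N\pm qh_N)-\bar u_N(\tau_N)|\to0$ along that subsequence.*

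For $i\le r_1$ we write $\partial\varphi_i$ for the convex subdifferential. For $i>r_1$ we put $\partial\varphi_i=\{\nabla\varphi_i\}$.

**Theorem 1.** (Nonsmooth AMP; [4], Theorem 2) *Assume (H1)–(H5) and let $\varepsilon>0$. For every sufficiently large $N$ there are numbers $\lambda_{0N},\dots,\lambda_{rN}$ and a function $p_N:T_N\cup\{t_1\}\to\mathbb R^n$ such that*
$$H(t,\bar x_N(t),p_N(t+h_N),\bar u_N(t))\ge\max_{v\in U(t)}H(t,\bar x_N(t),p_N(t+h_N),v)-\varepsilon\tag{1}$$
*at every $t\in T_N$, and*
$$\lambda_{iN}\,|\varphi_i(\bar x_N(t_1))-\alpha_{iN}|<\varepsilon,\qquad i=1,\dots,r_1,\tag{2}$$
$$\lambda_{0N},\dots,\lambda_{r_1N}\ge0,\qquad\sum_{i=0}^r\lambda_{iN}^2=1,\tag{3}$$
$$p_N(t)=p_N(t+h_N)+h_NH_x(t,\bar x_N(t),p_N(t+h_N),\bar u_N(t)),\qquad t\in T_N,\tag{4}$$
$$-p_N(t_1)\in\sum_{i=0}^r\lambda_{iN}\,\partial\varphi_i(\tilde x).\tag{5}$$

The proof outlined in [4], for $r_2=0$, has five steps. It reduces to a unique optimal endpoint and then transfers needle increments to $\tilde x$ by a geometric lemma. Next it asserts that the convex hull of all these increments, shifted by $o(h_N)$, misses the interior of a joint epigraph. Finally it separates the two sets and computes a normal cone. The convexification step is the main difficulty and is stated there without proof.

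We use none of these steps. Instead we *count* the mesh points at which (1) fails.

**Theorem 2.** (AMP with boundedly many exceptions) *Assume (H1)–(H4). There is a constant $\kappa>0$ with the following property. For every $\varepsilon>0$ and every sufficiently large $N$, there are $\lambda_{iN}$ and $p_N$ satisfying (2)–(5) for which (1) fails at fewer than $\kappa/\varepsilon^2$ points of $T_N$.*

If every candidate multiplier violated (1) at many points, we could keep choosing a violating needle at a point not yet used, updating the multiplier after each choice. A bounded number of these needles would together improve the optimal control. This gives Theorem 2. Theorem 1 follows because, under properness, one violation forces many. Properness cannot be omitted from Theorem 1, even for smooth data [3].

The update and its estimate in Lemma 2 are those of Zinkevich's online gradient method [6]. Using such an iteration in place of a minimax or separation argument is familiar from Blackwell's approachability theory; see [7], [8]. Lemma 1 is the classical linearization along needle variations. Two further devices come from the smooth theory [2], [3]: consistency makes a relaxed equality one-sided, and properness allows a needle to be moved to nearby mesh points. What we add is the selection of needles by this iteration, each at a new point, and the resulting Theorem 2.

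## II. Proofs of Theorems 1 and 2

Throughout, $N$ is large. From convex analysis we use the basic facts that a finite convex function on $\mathbb R^n$ is continuous, its subdifferentials are nonempty, compact and convex, and
$$z_N\to\tilde x,\quad w_N\in\partial\varphi_i(z_N)\quad\Longrightarrow\quad\operatorname{dist}(w_N,\partial\varphi_i(\tilde x))\to0\tag{6}$$
([9], Theorems 10.1 and 23.4, Corollary 24.5.1). For $i>r_1$, property (6) is the continuity of the gradient.

By (H1) and (H2) the set $G$ is compact. Hence $f$ and $f_x$ are uniformly continuous on $G$ and bounded there in norm by some $L>0$. Define
$$A_N(t)=f_x(t,\bar x_N(t),\bar u_N(t)),\qquad\Phi_N(t_1)=I,\qquad\Phi_N(t)=\Phi_N(t+h_N)\bigl(I+h_NA_N(t)\bigr),$$
$$d_N(t,v)=\Phi_N(t+h_N)\bigl[f(t,\bar x_N(t),v)-f(t,\bar x_N(t),\bar u_N(t))\bigr],\qquad t\in T_N,\ v\in U(t).$$
Since $\|\Phi_N(t)\|\le e^{L(t_1-t_0)}$, we can fix $C>0$ bounding the norms of all $d_N(t,v)$ and of all elements of the sets $\partial\varphi_i(\tilde x)$. Equation (4) says that $p_N(t)=\Phi_N(t)^{\top}p_N(t_1)$. Therefore
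$$\begin{aligned}g_N(t,v)&:=H(t,\bar x_N(t),p_N(t+h_N),v)-H(t,\bar x_N(t),p_N(t+h_N),\bar u_N(t))\\&\;=\langle p_N(t_1),d_N(t,v)\rangle ,\end{aligned}\tag{7}$$
and (1) fails at $t$ exactly when $g_N(t,v)>\varepsilon$ for some $v\in U(t)$.

**Lemma 1.** *Fix $M\in\mathbb N$. If controls $u_N(t)\in U(t)$ differ from $\bar u_N$ at no more than $M$ mesh points, then their trajectories satisfy*
$$x_N(t_1)-\bar x_N(t_1)=h_N\sum_{t\in T_N}d_N(t,u_N(t))+o(h_N).$$

**Proof of Lemma 1.** We omit the index $N$. Put $\Delta=x-\bar x$ and $b(t)=f(t,\bar x(t),u(t))-f(t,\bar x(t),\bar u(t))$. As long as $|\Delta(t)|\le\rho$,
$$\Delta(t+h)=(I+hB(t))\Delta(t)+hb(t),\qquad B(t)=\int_0^1f_x(t,\bar x(t)+\theta\Delta(t),u(t))\,d\theta .$$
Since $\|B(t)\|\le L$, induction gives
$$|\Delta(t)|\le e^{L(t-t_0)}\,h\sum_{\tau<t}|b(\tau)|\le2LMe^{L(t_1-t_0)}h .$$
For large $N$ this is less than $\rho$, so the induction continues up to $t_1$. Multiplying the recursion by $\Phi(t+h)$ and summing over $t$, we get
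$$\Delta(t_1)=h\sum_td(t,u(t))+h\sum_t\Phi(t+h)\bigl(B(t)-A(t)\bigr)\Delta(t).$$
The at most $M$ points with $u(t)\ne\bar u(t)$ contribute $O(h^2)$ to the last term. At the other points $B(t)-A(t)\to0$ uniformly, so together they contribute $o(h)$. ∎

**Lemma 2.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $D(t)\subset\mathbb R^n$, $t\in T_N$. Suppose all these sets lie in the ball $\{|z|\le C\}$. Let $\gamma>0$ and let $M\ge8C^4/\gamma^2$ be an integer. Assume that for each $y\in K$ there are at least $M$ points $t$ such that $\langle y,d\rangle\le-\gamma$ for some $d\in D(t)$. Then there are distinct points $\tau_1,\dots,\tau_M$ and vectors $d_k\in D(\tau_k)$ with*
$$\langle y,d_1+\dots+d_M\rangle\le-M\gamma/4\qquad\text{for all }y\in K.$$

**Proof of Lemma 2.** Put $\eta=\gamma/C^2$ and take any $y_1\in K$. Given $y_k$ with $k\le M$, fewer than $M$ points have been used. So we can choose a new point $\tau_k$ and $d_k\in D(\tau_k)$ with $\langle y_k,d_k\rangle\le-\gamma$. Let $y_{k+1}$ be the point of $K$ nearest to $y_k+\eta d_k$. Projection onto $K$ does not increase the distance to any $y\in K$, so
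$$\begin{aligned}|y_{k+1}-y|^2&\le|y_k-y|^2+2\eta\langle y_k-y,d_k\rangle+\eta^2C^2\\&\le|y_k-y|^2-\eta\gamma-2\eta\langle y,d_k\rangle .\end{aligned}$$
Summing over $k$ and using $|y_1-y|\le2C$, we obtain
$$\langle y,d_1+\dots+d_M\rangle\le\frac{2C^4}{\gamma}-\frac{M\gamma}2\le-\frac{M\gamma}4.\qquad∎$$

**Proof of Theorem 2.** Set
$$\kappa=8(r+1)C^4,\qquad\gamma=\varepsilon/\sqrt{r+1},\qquad M=\lceil\kappa/\varepsilon^2\rceil=\lceil8C^4/\gamma^2\rceil .$$
Suppose that, along a subsequence, every choice of $\lambda_{iN}$ and $p_N$ satisfying (2)–(5) violates (1) at $M$ or more points. For $i>r_1$, replacing $(\varphi_i,\lambda_{iN})$ by $(-\varphi_i,-\lambda_{iN})$ changes neither $(P_N)$ nor (1)–(5). After passing to a further subsequence we may thus assume that
$$0\le\varphi_i(\bar x_N(t_1))\le\delta_{iN},\qquad i>r_1.\tag{8}$$

Let $J=\{0\}\cup\{i\ge1:\varphi_i(\tilde x)=0\}$. Passing to the limit in the constraints shows that $J$ contains every $i>r_1$, and that $\varphi_i(\tilde x)<0$ for $i\notin J$. Consider the compact convex set
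$$K=\Bigl\{\sum_{i\in J}\mu_i\xi_i:\ \xi_i\in\partial\varphi_i(\tilde x),\ \mu_i\ge0,\ \sum_{i\in J}\mu_i=1\Bigr\}.$$
Take $y\in K$ with weight vector $\mu$, whose Euclidean norm satisfies $|\mu|\ge1/\sqrt{r+1}$. Put $\lambda_{iN}=\mu_i/|\mu|$ for $i\in J$ and $\lambda_{iN}=0$ otherwise, and solve (4) with $p_N(t_1)=-y/|\mu|$. Then (3)–(5) hold. Condition (2) holds for all $N$ beyond a threshold independent of $y$, because $\varphi_i(\bar x_N(t_1))-\alpha_{iN}\to0$ when $i\in J$ and $1\le i\le r_1$. By our supposition and (7), there are at least $M$ points $t$ at which
$$\langle y,d_N(t,v)\rangle<-\varepsilon|\mu|\le-\gamma\qquad\text{for some }v\in U(t).$$

Lemma 2 therefore applies to $D(t)=d_N(t,U(t))$. It gives distinct points $\tau_k$ and vectors $d_N(\tau_k,v_k)$, $k=1,\dots,M$, whose sum we denote by $s_N$. Define $u_N(\tau_k)=v_k$, and $u_N=\bar u_N$ elsewhere. By the two lemmas,
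$$x_N(t_1)-\bar x_N(t_1)=h_Ns_N+o(h_N),\qquad|s_N|\le MC,\qquad\max_{y\in K}\langle y,s_N\rangle\le-M\gamma/4.\tag{9}$$

Fix $i\in J$. There are a point $z_N$ on the segment from $\bar x_N(t_1)$ to $x_N(t_1)$ and a vector $w_N\in\partial\varphi_i(z_N)$ such that
$$\varphi_i(x_N(t_1))-\varphi_i(\bar x_N(t_1))\le\langle w_N,x_N(t_1)-\bar x_N(t_1)\rangle .$$
For convex $\varphi_i$ this is the subgradient inequality at $z_N=x_N(t_1)$, and for smooth $\varphi_i$ it is the mean value theorem. Since $z_N\to\tilde x$ and $\partial\varphi_i(\tilde x)\subset K$, relations (6) and (9) give, for large $N$,
$$\varphi_i(x_N(t_1))-\varphi_i(\bar x_N(t_1))\le-h_NM\gamma/4+o(h_N)<0,\qquad i\in J.$$

Thus $u_N$ has strictly smaller cost than $\bar u_N$ and respects the upper bound in every constraint with index in $J$. For $i\notin J$ we have $\varphi_i(x_N(t_1))-\alpha_{iN}\to\varphi_i(\tilde x)<0$. For $i>r_1$, the lower bound follows from (8), (9) and (H4):
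$$\varphi_i(x_N(t_1))\ge-O(h_N)\ge-\delta_{iN}.$$
So $u_N$ is feasible for large $N$, which contradicts the optimality of $\bar u_N$. ∎

**Proof of Theorem 1.** Take $\lambda_{iN}$ and $p_N$ from Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$, and fix an integer $M\ge4\kappa/\varepsilon^2$. Then (2)–(5) hold, and $\max_{v\in U(t)} g_N(t,v)>\varepsilon/2$ at fewer than $M$ mesh points. By (3)–(5) the functions $p_N$ are uniformly bounded. Hence both $p_N$ and $\bar x_N$ change by $O(h_N)$ in one step.

Suppose that (1) fails for infinitely many $N$. Along a subsequence we then have $g_N(\tau_N,v_N)>\varepsilon$, with $v_N\in U(\tau_N)$ and $\tau_N$ convergent. Fix $q\in\{1,\dots,M\}$. By (H5) there are mesh points $\tau_N'$ with
$$|\tau'_N-\tau_N|=qh_N,\qquad|\bar u_N(\tau'_N)-\bar u_N(\tau_N)|\to0 .$$
By (H2) there are $v'_N\in U(\tau'_N)$ with $|v'_N-v_N|\to0$. Uniform continuity of $f$ on $G$ now gives
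$$g_N(\tau'_N,v'_N)-g_N(\tau_N,v_N)\to0,$$
so $g_N(\tau'_N,v'_N)>\varepsilon/2$ for large $N$. The $M$ values of $q$ produce $M$ distinct such points, a contradiction. Hence (1) holds on all of $T_N$ for every sufficiently large $N$. ∎

**Remark.** Both theorems remain true if, in (H3), the functions $\varphi_0,\dots,\varphi_r$ are only assumed Lipschitz near $\tilde x$ and $\partial$ in (5) denotes Clarke's generalized gradient. This gradient is nonempty, compact and convex, satisfies (6) and $\partial(-\varphi)=-\partial\varphi$, and obeys Lebourg's mean value theorem: $\varphi(b)-\varphi(a)\in\langle\partial\varphi(z),b-a\rangle$ for some $z$ between $a$ and $b$ ([10], Sections 2.1 and 2.3). Apart from Lipschitz continuity, these are the only properties of the $\varphi_i$ used above.
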